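# A SHORT CONVERGENCE PROOF FOR THE EXTENDED CLASS OF NONLINEAR CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended class of Dai and Yuan is a family of conjugate gradient methods, indexed by a real number $\lambda$, that contains the FR method and the DY method. Dai and Yuan proved that these methods generate descent directions and satisfy $\liminf\|g_k\|=0$ if the objective is bounded below, its gradient is Lipschitz continuous near the level set, and the generalized Wolfe conditions hold with $\sigma_1-1\le(\sigma_1+\sigma_2)\lambda\le1$. Their proof treats the ranges of $\lambda$ separately and relies on results from two earlier papers. This paper gives a short, self-contained proof of the whole theorem. A suitably normalized directional derivative obeys the affine recursion $r_{k+1}=1+\lambda l_kr_k$, and one induction then covers every $\lambda$. Under the same assumptions, the argument gives an explicit bound on the smallest gradient norm and applies to the related hybrid methods.

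**Key words:** conjugate gradient, generalized Wolfe conditions, descent property, global convergence.

**AMS classifications:** 65K05, 90C30.

## 1. Introduction

Let $f$ be a smooth function with gradient $g$. To solve

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

a conjugate gradient method generates the iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

where $g_k=g(x_k)$. We are concerned with the choice

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{D_k},\qquad D_k=\lambda\|g_k\|^2+(1-\lambda)d_k^Ty_k, \tag{1.4}$$

in which $y_k=g_{k+1}-g_k$, the norm is Euclidean, and $\lambda$ is a fixed real number. The value $\lambda=1$ gives the Fletcher-Reeves (FR) method [8], and $\lambda=0$ gives the Dai-Yuan (DY) method [5]. The stepsize $\alpha_k>0$ is required to satisfy the generalized Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.5}$$

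$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{1.6}$$

with constants $0<\delta<\sigma_1<1$ and $\sigma_2>0$.

Al-Baali [1] proved descent and convergence of the FR method for $\sigma_1=\sigma_2<1/2$, and the boundary case was later included; see [3]. Dai and Yuan analyzed $\lambda=0$ in [5] and $\lambda\in[0,1]$ in [4]. Their final result, Theorem 3.3 of [7], allows any real $\lambda$. Under Assumption 2.1 below and the condition

$$\sigma_1-1\le(\sigma_1+\sigma_2)\lambda\le1, \tag{1.7}$$

every $d_k$ is a descent direction and $\liminf\|g_k\|=0$.

The proof in [7] follows the ratio $-g_k^Td_k/\|g_k\|^2$, which obeys a fractional linear recursion. One induction handles $\lambda>1$ and another handles $\lambda<0$, both through a monotonicity lemma for fractional linear functions. The resulting bounds are converted into bounds on a second ratio $r_k$, to which a convergence criterion quoted from [4] is applied. The range $[0,1]$ is taken from [4, 5].

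Related families are studied in [2, 6]. Recently, Lucambio Pérez and Prudente [9] gave a common convergence criterion for the FR and DY methods in vector optimization. Its hypotheses imply sufficient descent, which is neither assumed nor used here.

Our proof works with $r_k$ from the start, because the recursion for this ratio is affine. A single invariant, $0<r_k<1/M$ with an explicit constant $M$, then gives both descent and convergence for all $\lambda$ allowed by (1.7). The separate inductions, the monotonicity lemma, the conversion between ratios and the quoted results are no longer needed.

Section 2 proves two elementary lemmas. Section 3 proves the theorem and then treats hybrid methods. Section 4 explains which ideas come from earlier work.

## 2. Preliminaries

The method stops if a gradient vanishes, so we suppose that $g_k\ne0$ for every $k$. The hypotheses on $f$ are those of [7].

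**Assumption 2.1** *On the level set $\mathcal L=\{x:f(x)\le f(x_1)\}$, the function $f$ has a finite infimum $f^*$. On a neighborhood $\mathcal N$ of $\mathcal L$, it is differentiable and, for some $L>0$,*

$$\|g(x)-g(\tilde x)\|\le L\|x-\tilde x\|,\qquad x,\tilde x\in\mathcal N. \tag{2.1}$$

The first lemma is the classical estimate of Wolfe [10] and Zoutendijk [11]. We include the usual proof.

**Lemma 2.2** *Let Assumption 2.1 hold. If every $d_k$ in (1.2) is a descent direction and every $\alpha_k$ satisfies (1.5)–(1.6), then*

$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}\le C:=\frac{L\,(f(x_1)-f^*)}{\delta(1-\sigma_1)}. \tag{2.2}$$

**Proof** By (1.5), all iterates lie in $\mathcal L$. By (1.6) and (2.1),

$$(1-\sigma_1)(-g_k^Td_k)\le d_k^Ty_k\le L\alpha_k\|d_k\|^2.$$

Insert this lower bound for $\alpha_k$ into (1.5) and sum over $k$. □

The second lemma is the only place where (1.7) is used. Put

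$$I=[-\sigma_2,\sigma_1],\qquad M=\max\{\lambda\sigma_2,\ (1-\lambda)\sigma_1\}. \tag{2.3}$$

**Lemma 2.3** *If (1.7) holds, then $0<M<1$ and*

$$-M\le\lambda l\le1-M,\qquad(1-\lambda)l\le M\qquad\text{for all } l\in I. \tag{2.4}$$

**Proof** It suffices to check (2.4) at the two endpoints of $I$. There the larger of $-\lambda l$ and $(1-\lambda)l$ equals $\lambda\sigma_2$ or $(1-\lambda)\sigma_1$, so it is at most $M$. Also, $M+\lambda l$ is one of the four numbers

$$0,\qquad\sigma_1,\qquad\lambda(\sigma_1+\sigma_2),\qquad\sigma_1-\lambda(\sigma_1+\sigma_2),$$

each of which is at most $1$ by (1.7) and $\sigma_1<1$. This proves (2.4).

If $\lambda=0$, then $M=\sigma_1\in(0,1)$. Otherwise $\lambda l$ takes both signs on $I$, and (2.4) gives $-M<0<1-M$. □

## 3. Convergence properties

Following [4, 7], we write

$$\phi_k=\lambda\|g_k\|^2-(1-\lambda)g_k^Td_k,\qquad r_k=-\frac{g_k^Td_k}{\phi_k},\qquad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}. \tag{3.1}$$

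The next theorem is Theorem 3.3 of [7], with a quantitative bound added.

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\lambda\in(-\infty,+\infty)$ satisfy (1.7). Then the method (1.2)–(1.4) with the line search (1.5)–(1.6) is well defined, every $d_k$ is a descent direction, and*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*More precisely, with $C$ and $M$ from (2.2) and (2.3),*

$$\min_{1\le k\le2N}\|g_k\|^2\le\frac{4C}{M^2\ln(N+1)}\qquad\text{for all }N\ge1. \tag{3.3}$$

**Proof** *Descent.* We show by induction that $d_k$ is defined and

$$\phi_k>0,\qquad0<r_k<1/M. \tag{3.4}$$

This gives descent, since $g_k^Td_k=-r_k\phi_k$. For $k=1$ we have $\phi_1=\|g_1\|^2$ and $r_1=1$.

Assume (3.4) for some $k$. Then $l_k\in I$ by (1.6), and $g_{k+1}^Td_k=-l_kr_k\phi_k$. Hence, by (2.4),

$$D_k=\phi_k-(1-\lambda)l_kr_k\phi_k\ge(1-Mr_k)\phi_k>0, \tag{3.5}$$

so $\beta_{k+1}$ is defined and positive. Taking the inner product of (1.3) with $g_{k+1}$ gives

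$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2+\beta_{k+1}l_kr_k\phi_k, \tag{3.6}$$

and therefore

$$\phi_{k+1}=\|g_{k+1}\|^2+(1-\lambda)\beta_{k+1}l_kr_k\phi_k=\|g_{k+1}\|^2+\beta_{k+1}(\phi_k-D_k). \tag{3.7}$$

By (1.4), this says that $\phi_{k+1}=\beta_{k+1}\phi_k>0$. Subtracting the first equality in (3.7) from (3.6) and dividing by $\phi_{k+1}$, we obtain

$$r_{k+1}=1+\lambda l_kr_k. \tag{3.8}$$

Now (2.4) and (3.4) complete the induction:

$$0<1-Mr_k\le r_{k+1}\le1+(1-M)r_k<1/M. \tag{3.9}$$

*Convergence.* Put $u_k=d_k/\phi_k$ and $u_0=0$. Since $\beta_{k+1}=\phi_{k+1}/\phi_k$, relation (1.3) becomes $u_k=u_{k-1}-g_k/\phi_k$. Thus $u_k$ and $u_{k-1}$ have the same component orthogonal to $g_k$. The component of $u_k$ along $g_k$ has length $r_k/\|g_k\|$, so

$$\|u_k\|^2\le\|u_{k-1}\|^2+\frac{r_k^2}{\|g_k\|^2}. \tag{3.10}$$

Let $\gamma=\min_{k\le2N}\|g_k\|$. By (3.4) and (3.10), $\|u_k\|^2\le k/(M\gamma)^2$ for $k\le2N$. By (3.9), $r_k+r_{k+1}\ge1$, and so $r_k^2+r_{k+1}^2\ge1/2$. Applying Lemma 2.2 and grouping the terms in pairs, we get

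$$C\ge\sum_{k=1}^{2N}\frac{r_k^2}{\|u_k\|^2}\ge M^2\gamma^2\sum_{k=1}^{2N}\frac{r_k^2}{k}\ge M^2\gamma^2\sum_{j=1}^{N}\frac1{4j}\ge\frac{M^2\gamma^2}{4}\ln(N+1).$$

This is (3.3). Since no $g_k$ vanishes, (3.2) follows. □

The proof of the main theorem is now complete. The same argument also allows $\beta_{k+1}$ to be reduced arbitrarily toward zero.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, all of its conclusions remain true if (1.4) is replaced by*

$$\beta_{k+1}=\tau_k\frac{\|g_{k+1}\|^2}{D_k},\qquad\text{with arbitrary }\tau_k\in[0,1]. \tag{3.11}$$

**Proof** In the induction, (3.5)–(3.7) are unchanged, and (3.7) now reads

$$\phi_{k+1}=\beta_{k+1}\phi_k+(1-\tau_k)\|g_{k+1}\|^2.$$

The two terms are nonnegative and not both zero. Hence $\phi_{k+1}>0$ and $\omega_k:=\beta_{k+1}\phi_k/\phi_{k+1}\in[0,1]$. The two recursions become

$$r_{k+1}=1+\lambda(\omega_kl_k)r_k,\qquad u_{k+1}=\omega_ku_k-g_{k+1}/\phi_{k+1}.$$

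Since $\omega_kl_k\in I$ and $\|\omega_ku_k\|\le\|u_k\|$, the bounds (3.9) and (3.10) still hold, and the rest of the proof applies. □

In particular, Theorem 3.2 covers the hybrid choice

$$\beta_{k+1}=\frac{\max\{0,\min\{g_{k+1}^Ty_k,\|g_{k+1}\|^2\}\}}{D_k}. \tag{3.12}$$

We take this to be the method intended in Theorem 3.4 of [7], which is stated there without proof. The printed formula has the previous gradient, $\|g_k\|^2$, inside the minimum. This appears to be a misprint, because descent can then fail. For example, take $f(x)=x^2/2$, $x_1=1$, $\lambda=1$, $\sigma_1=\sigma_2=1/2$, $\delta=1/4$ and $\alpha_1=3/2$. Conditions (1.5)–(1.7) hold, but the printed formula gives $\beta_2=3/4$ and $g_2d_2=1/8>0$.

## 4. Some discussions

Several ingredients of the proof are due to others.

- The quantities (3.1) and the identity $\beta_{k+1}=\phi_{k+1}/\phi_k$ are Dai and Yuan's [4, 7]. Our account of [4] follows the one in [7].
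- Estimate (3.10) is a geometric form of their device of normalizing $d_k$ and completing a square [5].
- Bounding one of two consecutive ratios from below is an idea used in [3] and in Theorem 3.1 of [7].
- For $\lambda=1$, the recursion (3.8) and the comparison with the harmonic series are Al-Baali's [1].

The contribution here is to base the whole analysis on (3.8) and the invariant (3.4). Relation (3.8) is equivalent to the fractional linear recursion of [7] under the change of variable in equation (3.15) of that paper, but we have not seen it used for this class. It shows that every member of the class follows Al-Baali's recursion, with $l_k$ replaced by $\lambda l_k$.

Two further statements of [7] follow at once. First, for $\lambda<0$, Theorem 3.2 of [7] includes the sufficient descent bound $-g_k^Td_k>\|g_k\|^2/(1+\sigma_2)$. To recover it, put $K=1+\lambda\sigma_2$. Then $K<1$, and $K\ge M>0$ by (2.4). Since $\lambda l_k\le1-K$, induction on (3.8) gives $r_k<1/K$. The bound follows on dividing

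$$\lambda\left[\|g_k\|^2+(1+\sigma_2)g_k^Td_k\right]=\phi_k(1-Kr_k)>0$$

by $\lambda$. Second, for $\lambda=0$ one may take $\sigma_2=+\infty$, which gives the ordinary Wolfe conditions. Indeed, (2.4) then holds with $M=\sigma_1$ for all $l\le\sigma_1$, and Section 3 applies unchanged.

The bound (3.3) is only logarithmic, and we do not claim that it is sharp.
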